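# The Price of Outliers in Approximate Maximal Margin Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line linear classifier suffers a correction whenever its $p$-norm margin on the current example is at most $(1-\alpha)\gamma$. We determine how many corrections are unavoidable when the data need not be separable with margin $\gamma$. The results hold for $2\le p<\infty$, $\gamma\le 1/8$, unrestricted dimension, and deterministic learners that are given $\alpha$ and $\gamma$. If some hyperplane has margin $\gamma$ on all but $k$ examples, the optimal number of corrections is
$$\Theta\left(\frac{p-1}{\alpha\gamma^2}+\frac k\gamma\,\min\left\{\frac1\alpha,\sqrt{\frac{p-1}{\alpha}}\right\}\right).$$
For fixed $p$, bounds based on the hinge loss therefore overprice an outlier by a factor of order $1/\sqrt\alpha$. We identify the loss function that should replace the hinge loss, to within an additive $2p$ at every point. For $p=2$ it has a closed form, is optimal up to rounding to an integer, and is nonconvex whenever $\alpha<1$. For $\alpha\le1/2$ we also show that the optimal number of corrections under total hinge loss $D$ is $D/(\alpha\gamma)$ plus a term logarithmic in $D$. An algorithm taking linear time per trial attains both the outlier bound and this logarithmic term up to absolute constants.

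**Keywords:** On-line Learning, Large Margin, Lower Bounds, Hinge Loss, Outliers

## 1. Introduction

Incremental large margin algorithms process one example at a time and update when the margin on that example is too small. Their cost is measured by the number of such corrections. For $\mathrm{ALMA}_p$, Gentile (2001, Theorem 3) proves two bounds on this number. The first applies to data separable with margin $\gamma$: a margin of $(1-\alpha)\gamma$ is reached within $O((p-1)/(\alpha^2\gamma^2))$ corrections. The second applies to arbitrary data. It is stated in terms of the total *deviation*, or hinge loss, $D$ of a comparison hyperplane, and it refers to a threshold that shrinks to zero as corrections accumulate.

The separable case has received much attention. Gentile reports that $1/\alpha^2$ improves to $(1/\alpha)\ln(1/\alpha)$ when $\gamma$ is known. For $p=2$, the rate $1/\alpha$ is familiar from the analysis of Gilbert's algorithm (Gärtner and Jaggi, 2009). Ishibashi et al. (2008) and Ho-Nguyen et al. (2025) treat separable data with a bias term.

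We ask what it costs to insist on the fixed margin $(1-\alpha)\gamma$ when the data are *not* separable. The best bound we know of comes from the standard regret argument (Auer et al., 2002; Gentile, 2003; see Kivinen et al., 2004, for margin errors with $p=2$). It shows that the number $m$ of corrections can be made to satisfy
$$\alpha\gamma\, m\le D+O\big(\sqrt{(p-1)m}\big).\tag{1}$$
One outlier can contribute $1+\gamma$ to $D$, so (1) charges it about $1/(\alpha\gamma)$ corrections. We show that both the loss and the remainder in (1) can be improved, and we prove how far. Throughout, $2\le p<\infty$ and $\gamma\le1/8$, the dimension is unrestricted, and learners are deterministic and know $\alpha$ and $\gamma$.

Our first contribution is the optimal loss. Among nonincreasing losses that vanish on margins of at least $\gamma$, we exhibit a loss $\varphi^*$ whose total bounds the number of corrections, up to a factor $1+\epsilon$ and an additive constant. Every other such loss is at least $\varphi^*-2p$, and at least $\lfloor\varphi^*\rfloor$ when $p=2$. For $\alpha=1$, $\varphi^*$ is exactly the normalized hinge loss of Gentile's theorem. For $p=2$ and $\alpha<1$, it levels off at
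$$\kappa=1+\sqrt{\frac{1-(1-\alpha)^2\gamma^2}{\alpha(2-\alpha)\gamma^2}}.\tag{2}$$
For example, let $p=2$, $\gamma=0.1$ and $\alpha=0.01$. Then (1) charges up to 1100 corrections per outlier, whereas the true asymptotic price lies between 71 and 72.

Our second contribution is an efficient algorithm with matching lower bounds. For $\alpha\le1/2$ it keeps the coefficient of $D$ in (1), truncates each deviation at $7\sqrt{(p-1)\alpha}$, and has a logarithmic remainder. The coefficient is exactly optimal. The truncation level and the remainder are optimal up to constants independent of $p$, $\alpha$ and $\gamma$. The separable case is included as $D=0$, but we claim no novelty for it.

Several ingredients come from earlier work. The update is a $p$-norm version of Pegasos (Shalev-Shwartz et al., 2011), and its analysis uses the linear weights of Lacoste-Julien et al. (2012). Curvature is known to produce logarithmic regret (Hazan et al., 2007; Huang et al., 2017). The stars in Section 4 are margin versions of the hollow stars of Bousquet et al. (2020), and Hanneke et al. (2021) use related Helly-type quantities in on-line learning. The experts in that section follow Ben-David et al. (2009) and Rakhlin et al. (2015).

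Two results in the batch setting provide a contrast. Ben-David et al. (2012) show that the hinge loss is essentially the best *convex* surrogate for misclassification. Diakonikolas et al. (2020) nearly match the outlier rate of the best hyperplane at a slightly reduced margin, using a randomized batch algorithm. Our lower bounds rule out a deterministic on-line analogue.

Section 2 fixes the model. Section 3 presents the algorithm, Section 4 the optimal loss, and Section 5 the minimax numbers of corrections. Section 6 lists open problems.

## 2. Preliminaries and notation

Let $2\le p<\infty$, $1/p+1/q=1$, $\alpha\in(0,1]$ and $\gamma\in(0,1/8]$. We write $z_+=\max\{z,0\}$ and
$$a=(1-\alpha)\gamma,\qquad K=\frac{p-1}{\alpha\gamma^2},\qquad R=7\sqrt{(p-1)\alpha}.$$
Constants hidden by $O$ and $\Theta$ are absolute.

Let $\mathcal X$ and $\mathcal W$ be the unit balls of $\mathbb R^n$ in the $p$-norm and the $q$-norm. We normalize each instance and multiply it by its label, so an *example* is a vector $x$ with $\|x\|_p=1$. In trial $t$ a *learner* chooses $w_t\in\mathcal W$ as a deterministic function of the earlier examples, and then receives $x_t$. The trial is a *correction* if $w_t\cdot x_t\le a$, and a *mistake* if $w_t\cdot x_t\le0$. The set of corrections is $\mathcal M$, and $m=|\mathcal M|$. The *deviation* of $u\in\mathcal W$ in trial $t$ is $(\gamma-u\cdot x_t)_+$. The trial is an *outlier* for $u$ if its deviation is positive.

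Two conventions simplify the lower bounds. First, an adversary may present any $x\in\mathcal X$. It completes the norm to 1 in an extra coordinate, with a sign that does not increase the learner's margin, and sets all comparison vectors to zero there. Second, vectors may be random variables on a finite probability space, with the $L_p$ and $L_q$ norms and the pairing $u\cdot x=\mathbb E[ux]$. Rescaling coordinates recovers $\mathbb R^n$.

**Remark 1** *A guarantee at a fixed level $a>0$ is incompatible with convergence on all separable data. Let $x^\pm=(\pm s,\delta)$ be unit vectors with $s>0$ and $0<\delta<a/2$. Present $x^+$ if $w_t\cdot x^+\le a$, and $x^-$ otherwise. In the second case $w_t\cdot x^-<2\delta-a<0$, so the trial is a mistake. The sequence is separable with margin $\delta$. A learner making finitely many mistakes on it thus suffers infinitely many corrections, although $u=(1,0)$ has finitely many outliers. This is why our learners, unlike $\mathrm{ALMA}_p$, are given their target level.*

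Let $J(\theta)$ be the gradient of $\frac12\|\theta\|_p^2$, which is Gentile's $\mathbf f^{-1}$. It satisfies $\|J(\theta)\|_q=\|\theta\|_p$ and $J(\theta)\cdot\theta=\|\theta\|_p^2$. We use the standard inequality (Grove et al., 2001; Gentile, 2003)
$$\|\theta+z\|_p^2\le\|\theta\|_p^2+2J(\theta)\cdot z+(p-1)\|z\|_p^2.\tag{3}$$
Put $\Pi(\theta)=\theta/\max\{1,\|\theta\|_p\}$.

**Lemma 2** *Fix $u\in\mathcal W$ and let $B(\theta)=\frac12(1+\|\theta\|_p^2)-u\cdot\theta$. Then $B\ge0$ everywhere, $B\le2$ on $\mathcal X$, and*
$$B(\Pi(\theta+z))\le B(\theta)-(u-J(\theta))\cdot z+\tfrac{p-1}2\|z\|_p^2,\tag{4}$$
$$\|u-J(\theta)\|_q\le\sqrt{2(p-1)B(\theta)}.\tag{5}$$

**Proof.** The bounds on $B$ follow from Hölder's inequality. For a unit vector $v$, the derivative of $B(rv)$ in $r$ is $r-u\cdot v$, which is nonnegative for $r\ge1$. Hence $\Pi$ does not increase $B$, and (4) follows from (3). The right side of (4) is therefore nonnegative for all $z$. Minimizing it over $z$ gives (5). ∎

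Finally, if $\chi$ is a uniform random sign and $0\le r\le1$, then
$$\|1+r\chi\|_q\le\exp(r^2/p).\tag{6}$$
Indeed, $q-1\le1$, so Jensen's inequality under the density $1+r\chi$ gives $\mathbb E(1+r\chi)^q\le(1+r^2)^{q-1}$.

## 3. An algorithm with truncated deviations

The algorithm in Figure 1 has the level $a$ as its only parameter. A trial takes $O(n)$ time, and for $p=2$ the algorithm can be run with kernels.

> **Parameter:** $a>0$.
>
> **Initialization:** $\theta_1=0$, $j=1$.
>
> **For** $t=1,2,\dots$ **do:**
>
> - Use $w_t=J(\theta_j)/\|\theta_j\|_p$, or $w_t=0$ if $\theta_j=0$.
> - If $w_t\cdot x_t\le a$, set
> $$\eta_j=\frac8{a(j+1)},\qquad \theta_{j+1}=\Pi\big(\theta_j+\eta_j(x_t-a\theta_j)\big),\qquad j\leftarrow j+1.$$

Figure 1: A large margin algorithm with target level $a$.

The reason for truncation is geometric. By (5), the damage done by any example is at most proportional to $\sqrt B$. The progress made on an example with no deviation is proportional to $\alpha\gamma+aB$. The ratio of the two is largest when $B$ is of order $\alpha$. The proof exploits this through a potential that is linear in $B$ up to that scale and grows like $\sqrt B$ beyond it.

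**Theorem 3** *Let $\alpha\le1/2$. Run the algorithm of Figure 1 on any finite sequence. For any $u\in\mathcal W$, put*
$$L=\frac1{\alpha\gamma}\sum_{t\in\mathcal M}\min\{(\gamma-u\cdot x_t)_+,\,R\}.$$
*Then*
$$m\le L+K\big(200+32\ln(2+L/K)\big).$$

**Proof.** Let $x$ be the example of the $j$-th correction. Write
$$\ell_j=(\gamma-u\cdot x)_+,\qquad B_j=B(\theta_j),\qquad g_j=(u-J(\theta_j))\cdot(x-a\theta_j).$$
Since $\|x-a\theta_j\|_p\le2$, Lemma 2 gives
$$B_{j+1}\le B_j-\eta_jg_j+2(p-1)\eta_j^2,\qquad g_j\ge-3\sqrt{(p-1)B_j}.\tag{7}$$
Let $r=\|\theta_j\|_p$. We have $J(\theta_j)\cdot x\le ar$ and $u\cdot\theta_j=\frac12(1+r^2)-B_j$. Thus
$$g_j\ge u\cdot x-a+aB_j+\tfrac a2(1-r)^2\ge\alpha\gamma+aB_j-\ell_j.$$
The two lower bounds on $g_j$ combine into
$$g_j\ge\alpha\gamma+aB_j-\min\Big\{\ell_j,\ \alpha\gamma+aB_j+3\sqrt{(p-1)B_j}\Big\}.\tag{8}$$

Define $\omega(B)=\min\{1,\sqrt{4\alpha/B}\}$, with $\omega(0)=1$, and $\Psi(B)=\int_0^B\omega(s)\,ds$. The function $\Psi$ is concave, and $0\le\Psi(B)\le2B\omega(B)$. For $0\le B\le2$ we have
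$$\omega(B)\big(\alpha\gamma+\tfrac12aB\big)\ge\alpha\gamma,\qquad \omega(B)\,\tfrac12aB\ge\tfrac a4\Psi(B),$$
$$\omega(B)\Big(\alpha\gamma+aB+3\sqrt{(p-1)B}\Big)\le\alpha\gamma+a\sqrt{8\alpha}+6\sqrt{(p-1)\alpha}\le R.$$
The first inequality is clear for $B\le4\alpha$. For larger $B$ it follows from $B\omega(B)\ge4\alpha$ and $a\ge\gamma/2$. With $\Psi_j=\Psi(B_j)$, inequality (8) now yields
$$\omega(B_j)g_j\ge\alpha\gamma+\tfrac a4\Psi_j-\min\{\ell_j,R\}.$$
By concavity and (7), $\Psi_{j+1}\le\Psi_j-\eta_j\omega(B_j)g_j+2(p-1)\eta_j^2$. Dividing by $\eta_j$ and rearranging, we get
$$\alpha\gamma\le\min\{\ell_j,R\}+\frac a8\big[(j-1)\Psi_j-(j+1)\Psi_{j+1}\big]+\frac{16(p-1)}{a(j+1)}.\tag{9}$$

Multiply (9) by $\lambda_j=\min\{1,j/K\}$ and sum over $j\le m$. The coefficient of $\Psi_1$ is zero. The coefficients of the other $\Psi_j$ are nonpositive, because $\lambda_j/j$ is nonincreasing. Moreover,
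$$\sum_{j\le m}\lambda_j\ge m-K,\qquad \sum_{j\le m}\frac{\lambda_j}j\le1+\Big(\ln\frac mK\Big)_+,\qquad \frac{16(p-1)}{a\,\alpha\gamma}\le32K.$$
For $m\ge1$, the quantities $y=m/K$ and $l=L/K$ therefore satisfy
$$y\le l+33+32(\ln y)_+.$$
Since $32(\ln y)_+\le y/2+102$, we obtain $y\le135(2+l)$. Substituting this inside the logarithm proves the theorem. ∎

## 4. The optimal loss

A *loss* is a nonincreasing function $\varphi:[-1,1]\to[0,\infty)$ that vanishes on $[\gamma,1]$. We call it *admissible* if for every $\epsilon>0$ there is a constant $C$, and in every dimension a learner, such that
$$m\le(1+\epsilon)\sum_t\varphi(u\cdot x_t)+C$$
for all finite sequences and all $u\in\mathcal W$. The constant may depend on $p,\alpha,\gamma,\epsilon$, but not on the dimension.

Call random variables $(\xi,\psi)$ on a finite probability space a *feasible pair* if $\|\xi\|_p\le1$, $\|\psi\|_q\le1$ and $0\le\mathbb E\xi\le a$. Define
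$$\varphi^*(h)=\sup_{(\xi,\psi)\text{ feasible}}\ \frac{\big(\gamma-\max\{h,\mathbb E[\xi\psi]\}\big)_+}{\gamma-\mathbb E\xi\;\mathbb E\psi}.\tag{10}$$
Each denominator is at least $\alpha\gamma$. Hence $\varphi^*$ is a loss, and it is Lipschitz with constant $1/(\alpha\gamma)$. Using the pair $(\chi,-\chi)$ for the lower bound, we also have
$$\frac{(\gamma-h)_+}{\gamma}\le\varphi^*(h)\le\frac{(\gamma-h)_+}{\alpha\gamma}.\tag{11}$$
For $h\ge a$ the upper bound is attained by the constant pair $(a,1)$. In the Euclidean case the remaining values are explicit.

**Lemma 4** *Let $p=2$, and put*
$$h_0=\frac{a^2-\sqrt{(1-a^2)(\gamma^2-a^2)}}{\gamma},\qquad c(h)=ah+\sqrt{(1-a^2)(1-h^2)}.$$
*Then, with $\kappa$ as in (2),*
$$\varphi^*(h)=\begin{cases}\dfrac{\gamma-h}{\gamma-a\,c(h)}&\text{if }h_0\le h\le a,\\[2mm] \kappa&\text{if }-1\le h\le h_0.\end{cases}$$

**Proof.** Consider a feasible pair with $\mathbb E\xi=b$ and $\mathbb E\psi=c$. By Cauchy–Schwarz, $\mathbb E[\xi\psi]\ge bc-\sqrt{(1-b^2)(1-c^2)}$. Equality holds for $\xi=b+\sqrt{1-b^2}\,\chi$ and $\psi=c-\sqrt{1-c^2}\,\chi$. The ratio in (10) is thus at most
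$$G(b,c)=1+\frac{\sqrt{(1-b^2)(1-c^2)}}{\gamma-bc}.$$
The derivative of $G$ in $c$ has the sign of $b-\gamma c$. Consequently
$$G(b,c)\le1+\sqrt{\frac{1-b^2}{\gamma^2-b^2}}\le\kappa=G(a,a/\gamma).$$
The map $c\mapsto ac-\sqrt{(1-a^2)(1-c^2)}$ increases from $h_0$ to $a$ on $[a/\gamma,1]$, and its inverse is $c(h)$. For $h\le h_0$, the extremal pair with means $(a,a/\gamma)$ therefore attains $\kappa$.

For $h_0\le h\le a$, the extremal pair with means $(a,c(h))$ attains the stated value, which equals $G(a,c(h))$. A pair with $bc\le a\,c(h)$ clearly does no better. If $bc>a\,c(h)$, put $\tilde c=bc/a>c(h)$. Then $b\le a\le\tilde c\le c$ and $bc=a\tilde c$, so $b^2+c^2\ge a^2+\tilde c^2$. It follows that $G(b,c)\le G(a,\tilde c)\le G(a,c(h))$. ∎

The next lemma lets a learner replace a weighted collection of hyperplanes by a single one.

**Lemma 5** *Let $\mu$ be a finitely supported distribution on $\mathcal W$, and let $\epsilon>0$. There is $w\in\mathcal W$ such that every $x\in\mathcal X$ with $w\cdot x\le a$ satisfies $\mathbb E_{u\sim\mu}\,\varphi^*(u\cdot x)>1-\epsilon$.*

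**Proof.** Let $A$ be the compact set of $x\in\mathcal X$ with $\mathbb E_\mu\varphi^*(u\cdot x)\le1-\epsilon$. We may assume it is nonempty. Let $\bar x$ minimize the $p$-norm over the convex hull of $A$, and put $b=\|\bar x\|_p$. If $b>0$, set $v=\bar x/b$ and $w=J(v)$. By optimality, $w\cdot x\ge b$ on $A$. So it suffices to show $b>a$.

Suppose $b\le a$. Write $\bar x=\sum_j\nu_jx_j$ as a convex combination of points of $A$ with positive weights. We claim that for every $j$ and every $u\in\mathcal W$,
$$\varphi^*(u\cdot x_j)\ge\frac{\gamma-u\cdot x_j}{\gamma-u\cdot\bar x}.\tag{12}$$
For $b=0$ this follows from (11). For $b>0$, the numbers $w\cdot x_j$ are at least $b$ and average to $b$, so they all equal $b$.

Assume first that $v$ has no zero coordinate. Give coordinate $i$ probability $|v_i|^p$, and let
$$\xi(i)=\frac{x_{j,i}}{v_i},\qquad \psi(i)=\frac{u_iv_i}{|v_i|^p}.$$
Then $\|\xi\|_p=\|x_j\|_p$ and $\|\psi\|_q=\|u\|_q$. Also $\mathbb E\xi=w\cdot x_j=b$, $\mathbb E\psi=u\cdot v$ and $\mathbb E[\xi\psi]=u\cdot x_j$. This pair is feasible and gives (12).

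If $v$ has zero coordinates, apply the same construction to unit vectors without zero coordinates that tend to $v$. Where needed, shrink $\xi$ by a factor tending to 1 to keep $\mathbb E\xi\le a$. The three expectations converge to the values above, so (12) again holds.

Averaging (12) with weights $\nu_j$ gives $\sum_j\nu_j\varphi^*(u\cdot x_j)\ge1$ for every $u$. Averaging over $\mu$ contradicts the fact that all $x_j$ lie in $A$. ∎

For the lower bounds, define a *$(d,h)$-star* to consist of $x_1,\dots,x_d\in\mathcal X$ and $u_1,\dots,u_d\in\mathcal W$ with
$$\Big\|\frac1d\sum_jx_j\Big\|_p\le a,\qquad u_i\cdot x_j\ge\gamma\ \ (i\ne j),\qquad u_i\cdot x_i\ge h.$$
Every $w\in\mathcal W$ has margin at most $a$ on some $x_j$. An adversary can therefore force a correction in each of $T$ trials. If $x_i$ is the example it used least often, then $u_i$ has at most $T/d$ outliers, and has margin at least $h$ on each of them.

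**Lemma 6** *Let $-1\le h\le a$. For each of the following conditions there is a $(d,h)$-star satisfying it:*

1. *$d\ge\min\{\gamma-h,R\}/(56\alpha\gamma)$;*
2. *$d\ge\varphi^*(h)-2p$;*
3. *$d=\lfloor\varphi^*(h)\rfloor$, provided $p=2$.*

**Proof.** The constants $x_1=a$ and $u_1=1$ form a $(1,h)$-star. We use it whenever $d=1$ suffices.

*Part 1.* Put $r=\min\{(\gamma-h)/2,\sqrt{p\alpha}\}$. Then $\min\{\gamma-h,R\}/7\le r\le1$, so it is enough to obtain $d\ge r/(8\alpha\gamma)$. We may assume $r\ge4\alpha\gamma$. The largest even integer $d\le1+r/(4\alpha\gamma)$ is then large enough.

Let $(\chi_1,\dots,\chi_d)$ be uniform among sign vectors with sum zero, so that $\mathbb E[\chi_i\chi_j]=-1/(d-1)$ for $i\ne j$. Set
$$x_j=a+\tfrac34\chi_j,\qquad u_i=\exp(-r^2/p)\,(1-r\chi_i).$$
The $x_j$ lie in $\mathcal X$ and average to $a$. The $u_i$ lie in $\mathcal W$ by (6). For $i\ne j$,
$$u_i\cdot x_j=\exp(-r^2/p)\Big(a+\frac{3r}{4(d-1)}\Big)\ge e^{-\alpha}(1+2\alpha)\gamma\ge\gamma.$$
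Finally, $u_i\cdot x_i\ge(1-\alpha)a-\frac34r\ge\gamma-2r\ge h$.

*Part 2.* Choose a feasible pair whose ratio $F$ in (10) is at least $\varphi^*(h)-1$. Put $d=\lfloor F-2(p-1)\rfloor\ge\varphi^*(h)-2p$. We may assume $d\ge2$. Let $b=\mathbb E\xi$, $c=\mathbb E\psi$ and $\delta=bc-\mathbb E[\xi\psi]$. The definition of $F$ gives
$$(F-1)(\gamma-bc)=\min\{bc-h,\ \delta\}.\tag{13}$$
Hence $s=(d-1)(\gamma-bc)/\delta$ satisfies $0<s\le(d-1)/(F-1)\le1$.

Take independent copies $(\xi_i,\psi_i)$ of the pair, and set
$$x_j=b+s(\xi_j-b)-\frac s{d-1}\sum_{i\ne j}(\xi_i-b),\qquad u_i=\psi_i.$$
The $x_j$ average to $b\in[0,a]$. For $i\ne j$ we have $u_i\cdot x_j=bc+s\delta/(d-1)=\gamma$. By (13), $u_i\cdot x_i=bc-(d-1)(\gamma-bc)\ge h$.

It remains to bound the norms. We have $\|b+s(\xi_j-b)\|_p\le1-(1-s)(1-a)\le1$. Add the other terms one at a time using (3). The linear terms vanish by independence, and $\|\xi_i-b\|_p\le1+a$. Therefore
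$$\begin{aligned}\|x_j\|_p^2&\le1-(1-s)(1-a)+\frac{(p-1)s^2(1+a)^2}{d-1}\\&\le1-\frac{(F-d)(1-a)-(p-1)(1+a)^2}{F-1}\le1,\end{aligned}$$
where the last step uses $F-d\ge2(p-1)$ and $a\le1/8$.

*Part 3.* Let $d=\lfloor\varphi^*(h)\rfloor\ge2$. Take unit vectors $f_1,\dots,f_d$ forming a regular simplex centered at the origin, and a unit vector $v$ orthogonal to them. With $c=c(\max\{h,h_0\})$, set
$$x_j=av+\sqrt{1-a^2}\,f_j,\qquad u_i=cv-\sqrt{1-c^2}\,f_i.$$
The $x_j$ average to $av$, and $u_i\cdot x_i=\max\{h,h_0\}$. For $i\ne j$,
$$u_i\cdot x_j=ac+\frac{\sqrt{(1-a^2)(1-c^2)}}{d-1}.$$
This is at least $\gamma$ because $d\le\varphi^*(h)=G(a,c)$, by the proof of Lemma 4. ∎

We can now state the main theorem. Its second part concerns $h\le a$. For larger $h$ we have $\varphi^*(h)<1$, so little room remains there.

**Theorem 7**

1. *The loss $\varphi^*$ is admissible.*
2. *Every admissible loss $\varphi$ satisfies, for all $h\in[-1,a]$,*
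$$\varphi(h)\ge\varphi^*(h)-2p\qquad\text{and}\qquad\varphi(h)\ge\frac{\min\{\gamma-h,R\}}{56\,\alpha\gamma}.$$
*If $p=2$, it also satisfies $\varphi(h)\ge\lfloor\varphi^*(h)\rfloor$.*

**Proof.** *Part 1.* Fix $0<\epsilon<1/4$, and put $\delta=\epsilon\alpha\gamma$, $\beta=\delta/2$ and $\pi=1-e^{-\beta\epsilon}$. The learner changes its state only at corrections, so we number only those examples: $x_1,x_2,\dots$

An *expert* is a binary sequence. It keeps a vector $\theta\in\mathcal X$, initially zero, and proposes $J(\theta)\in\mathcal W$. At correction $j$ it is charged $\varphi^*(J(\theta)\cdot x_j)$. If its $j$-th bit is 1, it then replaces $\theta$ by $\Pi(\theta+\delta x_j/(p-1))$.

Give the experts the prior under which the bits are independent and equal 1 with probability $\pi$. Multiply each expert's weight by $e^{-\beta\ell}$ whenever it is charged $\ell$ (Littlestone and Warmuth, 1994). The current proposal depends on finitely many bits, so the normalized weights define a finitely supported distribution on $\mathcal W$. The learner uses the vector that Lemma 5 provides for this distribution.

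At each correction the mean charge exceeds $1-\epsilon$. By (11), every charge satisfies $\beta\ell\le\epsilon$, and so $e^{-\beta\ell}\le1-(1-\epsilon)\beta\ell$. After $m$ corrections the total weight is thus at most $\exp(-\beta(1-\epsilon)^2m)$.

Now fix $u\in\mathcal W$. Define $m$ bits successively, setting bit $j$ to 1 exactly when $J(\theta)\cdot x_j<u\cdot x_j-\delta$. By (4), each resulting update lowers $B(\theta)$ by at least $\delta^2/(2(p-1))$. Since $B(0)=1/2$, at most $(p-1)/\delta^2$ bits equal 1. Since $\varphi^*$ is monotone and Lipschitz, the $j$-th charge is at most $\varphi^*(u\cdot x_j)+\epsilon$. The experts beginning with these bits therefore have total weight at least
$$\pi^{(p-1)/\delta^2}\exp\Big(-2\beta\epsilon m-\beta\sum_j\varphi^*(u\cdot x_j)\Big).$$
Comparing the two estimates gives
$$(1-4\epsilon)\,m\le\sum_j\varphi^*(u\cdot x_j)+\frac{p-1}{\beta\delta^2}\ln\frac1\pi.$$
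As $\epsilon$ is arbitrary, $\varphi^*$ is admissible.

*Part 2.* Playing a $(d,h)$-star for $T$ trials gives $T\le(1+\epsilon)\varphi(h)T/d+C$. Letting $T\to\infty$ and then $\epsilon\to0$ yields $\varphi(h)\ge d$. Now apply Lemma 6. ∎

**Remark 8** *For $\alpha=1$, (11) gives $\varphi^*(h)=(\gamma-h)_+/\gamma$. The leading term of Gentile's mistake bound is therefore optimal among all losses, convex or not, up to the additive errors in Theorem 7. For $\alpha\le1/2$, the theorem shows that the truncated loss of Theorem 3 is within a factor 56 of optimal at every $h\le a$, uniformly in $p$. The learner that attains $\varphi^*$ itself is not computationally efficient.*

## 5. The minimax number of corrections

Let $N_{\rm out}(k)$ be the least number of corrections that can be guaranteed, in every dimension, on sequences for which some $u\in\mathcal W$ has at most $k$ outliers. Define $N_{\rm dev}(D)$ in the same way for sequences on which some $u\in\mathcal W$ has total deviation at most $D$. The learner may know $k$ or $D$, although our upper bounds do not use this knowledge.

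**Theorem 9**

1. *For all $\alpha\in(0,1]$ and all integers $k\ge0$,*
$$N_{\rm out}(k)=\Theta\left(\frac{p-1}{\alpha\gamma^2}+\frac k\gamma\min\left\{\frac1\alpha,\sqrt{\frac{p-1}\alpha}\right\}\right).$$
*If $p=2$, every limit point of $N_{\rm out}(k)/k$ as $k\to\infty$ lies in $[\lfloor\kappa\rfloor,\kappa]$.*

2. *For all $\alpha\le1/2$ and $D\ge0$,*
$$N_{\rm dev}(D)=\frac D{\alpha\gamma}+\Theta\left(\frac{p-1}{\alpha\gamma^2}\,\ln\Big(2+\frac{\gamma D}{p-1}\Big)\right).$$
*The lower bound holds for all $\alpha\in(0,1]$.*

**Proof.** We start with part 2, since part 1 uses its case $D=0$.

*Part 2.* The upper bound follows from Theorem 3. For the lower bound, let $L=D/(\alpha\gamma)$ and
$$Q=\Big\lfloor\frac p{96\alpha\gamma^2}\Big\rfloor,\qquad \tau_t=\frac Q{Q+t},\qquad r_t=4\alpha\gamma\tau_t\qquad(t=0,1,\dots).$$
Since $\gamma\le1/8$, we have $Q\ge1$, $K/192\le Q\le K$ and $r_t\le1/2$.

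Fix $T$, and work on the probability space of independent uniform signs $\chi_0,\dots,\chi_{T-1}$. The adversary chooses numbers $\sigma_t\in\{-1,1\}$ and builds its comparison vector as a Riesz product. With $c_t=1/\|1+r_t\chi_t\|_q$, define
$$u_t=\prod_{s<t}c_s(1+r_s\sigma_s\chi_s),\qquad v_t=u_t^{\,q-1},\qquad x_t=v_t\big(a+\tfrac34\sigma_t\chi_t\big).$$
Then $\|u_t\|_q=\|v_t\|_p=u_t\cdot v_t=1$ and $\|x_t\|_p\le1$. In trial $t$ the adversary picks $\sigma_t$ so that $\sigma_t\,w_t\cdot(v_t\chi_t)\le0$. This gives $w_t\cdot x_t\le a$, so all $T$ trials are corrections.

Let $u=u_T$. By independence and (6),
$$u\cdot x_t=\big(a+\tfrac34r_t\big)\prod_{s=t}^{T-1}c_s\ge(a+3\alpha\gamma\tau_t)\exp\Big(-\frac1p\sum_{s\ge t}r_s^2\Big).$$
We have $\sum_{s\ge t}\tau_s^2\le\tau_t^2+Q\tau_t\le2Q\tau_t$, so $\frac1p\sum_{s\ge t}r_s^2\le\alpha\tau_t/3$. Also $a+3\alpha\gamma\tau_t\le3\gamma$. Hence
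$$u\cdot x_t\ge a+2\alpha\gamma\tau_t,$$
and the total deviation of $u$ is at most $\alpha\gamma\sum_{t<T}(1-2\tau_t)_+$.

Choose the largest $T$ with $\sum_{t<T}(1-2\tau_t)_+\le L$. The terms with $t\le Q$ vanish, so $T>Q$. By maximality,
$$T>L+\sum_{t=1}^T\min\{1,2\tau_t\}\ge L+\sum_{t=1}^T\frac Q{Q+t-1}\ge L+Q\ln\Big(1+\frac TQ\Big).$$
In particular $T\ge\max\{Q,L\}$, so $(1+T/Q)^2\ge2+L/Q$. We conclude that
$$N_{\rm dev}(D)\ge T\ge L+\frac K{384}\ln\Big(2+\frac LK\Big).$$

*Part 1.* For $\alpha\le1/2$, apply Theorem 3. There $L\le k\min\{2,R\}/(\alpha\gamma)$, and the resulting bound $O(K+L)$ has the stated order. For $\alpha>1/2$, run the algorithm at level $\gamma/2\ge a$. This changes the stated expression by at most a factor 2.

For the lower bound, part 2 with $D=0$ supplies the term of order $K$. Playing a $(d,-1)$-star for $dk$ trials shows that $N_{\rm out}(k)\ge dk$. Lemma 6 provides such a star with $d\ge\min\{1,R\}/(56\alpha\gamma)$, which supplies the other term.

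When $p=2$, Lemmas 4 and 6 provide a star with $d=\lfloor\kappa\rfloor$. Conversely, $\varphi^*\le\kappa$, so Theorem 7 gives $N_{\rm out}(k)\le(1+\epsilon)\kappa k+C$ for every $\epsilon>0$. ∎

## 6. Conclusions and open problems

The hinge loss is the right measure of nonseparability when a deterministic linear learner is charged for mistakes. When the learner must achieve nearly the full margin, the curvature of the weight ball limits the harm that one example can do. The price of an outlier then scales as $1/\sqrt\alpha$ for fixed $p$, and returns to $1/\alpha$ only when $p$ is of order $1/\alpha$ or larger. The same curvature reduces the remainder in the hinge loss bound to a logarithm, which cannot be removed.

Three questions remain open.

1. Can an efficient learner attain $\varphi^*$ with leading factor $1+\epsilon$? Our efficient algorithm is only shown to be optimal up to a constant factor in this respect.

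2. How do the bounds depend on the dimension? The Euclidean stars need only $O(\kappa)$ coordinates, but our other constructions use exponentially many.

3. What is the optimal loss for randomized learners, especially efficient ones? Our adversaries use the learner's current weight vector, so the lower bounds proved here do not cover that case.
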